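# The square-root barrier of the Sinkhorn–Newton method for quadratic cost, and its removal for smooth densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of Sinkhorn–Newton steps depends on the regularization strength $\varepsilon$, for the quadratic cost on a uniform grid in the unit cube. Suppose that the mesh size is at most $\sqrt\varepsilon$ and the source has bounded density. Started from zero, the method then needs at least of order $\varepsilon^{-1/2}$ steps to move mass over a fixed distance, for all step sizes in $[0,1]$. Now let the densities be positive, with the source Hölder continuous and the target $C^3$, let $\varepsilon$ be small, and let the mesh size be at most $c\sqrt\varepsilon/\log(1/\varepsilon)$. We show that the exponent $1/2$ is then sharp if continuation in the marginals is allowed. Under the same assumptions, one Sinkhorn half-step after each Newton step removes the dependence on $\varepsilon$. From a universal starting potential, a bounded number of damped steps leads to quadratic convergence, with all constants independent of $\varepsilon$ and of the mesh size.

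## 1 Introduction

Entropic regularization turns discrete optimal transport into a matrix scaling problem, which since Cuturi [12] has mostly been solved by the Sinkhorn–Knopp iteration. This iteration becomes slow for small regularization strength $\varepsilon$. Berman [4] showed that, for smooth data on the torus, it follows a parabolic Monge–Ampère flow with time step of order $\varepsilon$; see also [9] for rates that are polynomial in $\varepsilon$.

Brauer, Clason, Lorenz and Wirth [5] proposed applying Newton's method to the two dual potentials instead. Their experiments indicate mesh independence and a moderate deterioration as $\varepsilon$ decreases. Their analysis is local, however, and its constant grows exponentially in $1/\varepsilon$ and at least linearly in the number of grid points. Later variants sparsify the Newton matrix [21] or mix Newton and Sinkhorn steps [8, 15]. For general costs, the box-constrained Newton method of [10] has a global bound of $1/\varepsilon$ steps, up to logarithms. Without regularization, damped Newton methods converge for the periodic Monge–Ampère equation [17] and for semi-discrete transport [16], in the latter case with constants that depend on the discretization. The classical mesh-independence principle [1] concerns a fixed operator, and thus a fixed $\varepsilon$.

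### 1.1 Our contribution

We determine the dependence on $\varepsilon$ in the setting of the experiments in [5], namely the quadratic cost on a grid in the unit cube. For distinct positive densities that are regular as in (A) below, and for small $\varepsilon$ and grids as in (R), the step counts are as follows.

| Iteration | Number of steps |
|---|---|
| Sinkhorn–Knopp | at least $c\,\varepsilon^{-1}$ (Section 2.4) |
| Sinkhorn–Newton, with damping or continuation in the marginals | at least $c\,\varepsilon^{-1/2}$ (Theorem 2.2) |
| Sinkhorn–Newton with linear continuation | $C_\alpha\varepsilon^{-1/2-\alpha}$ for each $\alpha>0$, then quadratic convergence (Theorem 2.4) |
| Sinkhorn–Newton alternating with one Sinkhorn half-step | $C$, then quadratic convergence (Theorem 2.3) |

The last line is the main result. The iteration in it is Newton's method for the semi-dual problem and is known [15, 19]. What is new is that its region of quadratic convergence, measured in a suitable norm, does not shrink with $\varepsilon$ or the mesh size, and that this region is reached in a bounded number of steps. Neither $\varepsilon$-scaling nor log-concavity is used.

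Uniform regularity of the *solutions* of regularized transport problems is studied in [7], and boundary profiles for quadratic regularization appear in [13]. Newton's method requires a different kind of estimate. We have to control the nonlinear marginal map, its second derivative and its inverse on a ball of fixed radius, although two plans in this ball can be almost mutually singular.

Section 2 describes the iterations and states the results. Sections 3 to 5 contain the proofs, and Section 6 lists what remains open.

### 1.2 Notation

Let $\Omega=[0,1]^d$ and $1/h\in\mathbb N$. The grid $\Omega_h=\Omega\cap h(\mathbb Z+\frac12)^d$ has $n=h^{-d}$ points. A *histogram* is a probability vector on $\Omega_h$. The product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ of grid functions are unweighted, $\operatorname{osc}f=\max f-\min f$, and $W_1$ is the Wasserstein distance of order one. We put

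$$\sigma=\sqrt{\varepsilon/2},\qquad \hbar=h/\sigma,\qquad d_i(x)=\operatorname{dist}(x_i,\mathbb Z).$$

The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, never depend on $\varepsilon$ or $h$.

## 2 Sinkhorn–Newton method

### 2.1 Problem setting

For positive histograms $a,b$, the entropically regularized optimal plan $P^*$ is the unique matrix of the form

$$P_{xy}=\mathrm e^{-f_x/\varepsilon}K_{xy}\mathrm e^{-g_y/\varepsilon},\qquad K_{xy}=\mathrm e^{-|x-y|^2/\varepsilon},\qquad x,y\in\Omega_h,\tag{2.1}$$

with row sums $a$ and column sums $b$. Its potential $f^*$ is unique up to a constant [20]. The upper bounds use two assumptions.

**(A)** The histograms $a$ and $b$ are proportional to the grid values of positive probability densities $\mu$ and $\nu$ on $\Omega$, where $\mu$ is Hölder continuous and $\nu\in C^3(\Omega)$.

**(R)** We have $\varepsilon\le\varepsilon_0$ and $h\le c_0\sqrt\varepsilon/\log(1/\varepsilon)$.

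The densities in the first and third experiments of [5] satisfy (A). Condition (R) asks that the grid resolve the kernel, with a logarithmic margin.

### 2.2 Algorithm

Let $P^k$ be the plan of $(f^k,g^k)$, with row sums $a^k$ and column sums $b^k$. Given target histograms $\tilde a^k,\tilde b^k$, the Newton system is

$$\frac1\varepsilon\begin{bmatrix}\operatorname{Diag}(a^k)&P^k\\ (P^k)^\top&\operatorname{Diag}(b^k)\end{bmatrix}\begin{bmatrix}\delta f\\ \delta g\end{bmatrix}=\begin{bmatrix}a^k-\tilde a^k\\ b^k-\tilde b^k\end{bmatrix}.\tag{2.2}$$

It determines the sums $\delta f_x+\delta g_y$ uniquely [5]. A *plain step* of size $\tau_k$ adds $\tau_k(\delta f,\delta g)$ to $(f^k,g^k)$. The method of [5] takes plain steps with $\tau_k=1$ and targets $a,b$. A *normalized step* is a plain step followed by the Sinkhorn half-step that restores the column sums $b$.

Our starting point uses one fixed function of one variable, which compensates for the kernel mass lost at a face of the cube. Let

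$$\mathcal Kv(s)=(2\pi)^{-1/2}\int_0^\infty \mathrm e^{-(s-s')^2/2}v(s')\,ds'.$$

**Lemma 2.1.** *There is a continuous function $u:[0,\infty)\to[\frac56,\frac{10}3]$ with $u\cdot\mathcal Ku=1$ and $|u(s)-1|\le C\mathrm e^{-cs}$.*

*Proof.* The function $p=1-\mathcal K1$ is a Gaussian tail. It satisfies $0<p\le\frac12$ and $\int_0^\infty p=(2\pi)^{-1/2}$. Let $\Theta\in C^1(\mathbb R)$ equal $v/(1+v)$ on $[-\frac12,3]$ and be affine on either side, so that $\frac1{16}\le\Theta'\le4$.

The operator $\mathcal K$ is positive semidefinite on $L^2(0,\infty)$, and conjugation with $\mathrm e^{cs}$ changes it by $O(c)$ in norm. For small $c$, the map $v\mapsto\mathcal Kv+\Theta(v)$ is therefore Lipschitz and strongly monotone on $L^2(\mathrm e^{2cs}ds)$. Hence $\mathcal Kv+\Theta(v)=p$ has a solution in this space. The function $\mathcal Kv$ is continuous and decays exponentially by Cauchy–Schwarz, so the same holds for $v=\Theta^{-1}(p-\mathcal Kv)$.

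Considering $v\le0$, $0\le v\le1$ and $v\ge1$ separately gives $pv-v\Theta(v)\le p^2/2$. Thus $\int v\,\mathcal Kv\le\frac14(2\pi)^{-1/2}$. Since the Gaussian kernel is positive definite,

$$|\mathcal Kv|^2\le(2\pi)^{-1/2}\int v\,\mathcal Kv\le\frac1{8\pi}<\frac1{25}.$$

So $-\frac15\le\Theta(v)\le\frac7{10}$, which means $-\frac16\le v\le\frac73$. For $u=1+v$ we obtain $\mathcal Ku=1-\Theta(v)=1/u$. ∎

We start from

$$f^0_x=-\varepsilon\sum_{i=1}^d\log u\big(d_i(x)/\sigma\big),\qquad g^0\text{ chosen such that }b^0=b.\tag{2.3}$$

The potential $f^0$ is of size $O(\varepsilon)$ and does not depend on the histograms.

> **Algorithm 1** (normalized Sinkhorn–Newton method)
>
> **Input:** $a$, $b$, a damping factor $\tau$ and a number $N$ of damped steps.
>
> **Initialize** by (2.3). For $k=0,1,\dots$:
>
> 1. Solve (2.2) with targets $a,b$.
> 2. Set $f^{k+1}=f^k+\tau_k\,\delta f$, where $\tau_k=\tau$ for $k<N$ and $\tau_k=1$ otherwise.
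> 3. Set $g^{k+1}=\varepsilon\log\big(K^\top\mathrm e^{-f^{k+1}/\varepsilon}\big)-\varepsilon\log b$.

### 2.3 Convergence and numerical aspects

The first result says that plain steps move mass by only $O(\sqrt\varepsilon)$ each, on average. It needs no smoothness.

**Theorem 2.2.** *Let $h\le\sqrt\varepsilon\le1$ and $\Lambda\ge1$. Let $a,b$ be histograms with $a\le\Lambda/n$, and let the starting point satisfy $\operatorname{osc}g^0\le\Lambda\varepsilon$ and $a^0\ge1/(\Lambda n)$. After $N$ plain steps with arbitrary sizes $\tau_k\in[0,1]$ and arbitrary target histograms,*

$$\|a^N-a\|_1+\|b^N-b\|_1\ \ge\ d^{-1/2}\,W_1(a,b)-C\sqrt\varepsilon\,(N+1),$$

*where $C$ depends only on $d$ and $\Lambda$.*

The theorem applies to the start $f^0=g^0=0$ of [5], for which $a^0\ge1$. Under (A) it also applies to (2.3), because $u\asymp1$ and the row sums of $K$ are comparable to $\hbar^{-d}$. If $\mu\ne\nu$, at least of order $\varepsilon^{-1/2}$ plain steps are thus needed even to reach a small fixed tolerance. Normalization removes this obstruction.

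**Theorem 2.3.** *Assume (A). There are $\varepsilon_0,c_0,\tau_0,C>0$, depending only on $d,\mu,\nu$, with the following property. If (R) holds, $0<\tau\le\tau_0$ and $N\ge C/\tau$, then the iterates of Algorithm 1 satisfy $b^k=b$ and*

$$\max_x\Big|\frac{a_x^{N+j}}{a_x}-1\Big|+\operatorname{osc}\big(f^{N+j}-f^*\big)\le2^{-2^j}\qquad\text{for all }j\ge0.$$

Hence $O(1)+\log_2\log_2(1/\mathrm{tol})$ Newton systems suffice, uniformly in $\varepsilon$ and $h$. Finally, the exponent in Theorem 2.2 is sharp.

**Theorem 2.4.** *Assume (A) and let $\alpha>0$. There are $\varepsilon_0,c_0,C>0$, depending only on $d,\mu,\nu,\alpha$, with the following property. Let (R) hold, let $N\ge C\varepsilon^{-1/2-\alpha}$, and put $t_k=\min\{k/N,1\}$. Starting from (2.3), take plain steps with $\tau_k=1$ and targets $\tilde a^k=(1-t_{k+1})a^0+t_{k+1}a$ and $\tilde b^k=b$. Then*

$$\|P^{N+j}-P^*\|_1\le2^{-2^j}\qquad\text{for all }j\ge0.$$

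**Remark 2.5.** The linear systems in Theorem 2.3 can be preconditioned uniformly. Eliminate $\delta g$ from (2.2). By (4.9) below, the remaining matrix is spectrally equivalent to the operator that multiplies the cosine mode of frequency $\xi$ by $n^{-1}\min\{|\xi|^2,1/\varepsilon\}$. With this preconditioner, the conjugate gradient method converges at a rate independent of $\varepsilon$, $h$ and $k$. Each of its iterations takes $O(n\log n)$ arithmetic operations using fast Fourier transforms.

### 2.4 Relation to Sinkhorn–Knopp

Sinkhorn–Knopp on its own needs at least of order $1/\varepsilon$ steps, in agreement with [4]. To see this under (A), start from (2.3). The first half-step changes $f$ by $O(\varepsilon)$, and each half-step is nonexpansive in the seminorm $\operatorname{osc}$. Hence $\operatorname{osc}g^k\lesssim(k+1)\varepsilon$. Every normalized row of $P^k$ is then at most $\mathrm e^{C(k+1)}$ times the normalized row of $K$, so its mean displacement is $O(\sqrt{\varepsilon(k+1)})$. One concludes as at the end of Section 3.

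Informally, the two iterations complement each other for the following reason. A plain step updates $g$ by a linearization of the Sinkhorn half-step. The neglected term has size $|\nabla\delta f|^2$ and is divided by $\varepsilon$ in (2.1), which limits the useful steps to $|\nabla\delta f|\lesssim\sqrt\varepsilon$. The exact half-step supplies this term, and the map that remains behaves like the Monge–Ampère operator.

## 3 Proof of Theorem 2.2

Since $W_1(a,b)\le\sqrt d$, we may assume that the left-hand side is at most one. Then $P^N$ has mass at most two. We write $\operatorname{avg}$ for the average over $x\in\Omega_h$, and $p^k_x(y)=P^k_{xy}/a^k_x$ for the normalized rows.

The first block row of (2.2) gives

$$\operatorname{KL}(p^k_x\,|\,p^{k+1}_x)=\log\frac{a^{k+1}_x}{a^k_x}+\tau_k\Big(1-\frac{\tilde a^k_x}{a^k_x}\Big)\le\log\frac{a^{k+1}_x}{a^k_x}+1 .$$

This telescopes, however large the intermediate plans are. By Jensen's inequality,

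$$\sum_{k<N}\operatorname{avg}\operatorname{KL}(p^k_x\,|\,p^{k+1}_x)\le N+\log(2\Lambda).\tag{3.1}$$

Next we convert relative entropy into displacement. The function

$$U_k(x)=\sigma^2\log\sum_y\exp\frac{2x\cdot y-|y|^2-g^k_y}{\varepsilon}$$

is convex on $\mathbb R^d$. Its gradient $m_k$ takes values in $\Omega$ and equals the mean of $p^k_x$ at grid points. Choose a multiple $s$ of $h$ with $\sigma\le s\le3\sigma$, and put

$$w_{k,i}(x)=m_{k,i}(x+se_i)-m_{k,i}(x-se_i)\ge0.$$

Telescoping along grid lines gives $\operatorname{avg}w_{k,i}\le2s$. By convexity,

$$\log\sum_yp^k_x(y)\,\mathrm e^{\pm s(y_i-m_{k,i}(x))/\sigma^2}=\frac{U_k(x\pm se_i)-U_k(x)\mp s\,m_{k,i}(x)}{\sigma^2}\le\frac{s\,w_{k,i}(x)}{\sigma^2}.\tag{3.2}$$

We insert (3.2) for $k+1$ into the entropy inequality $\langle p,v\rangle\le\operatorname{KL}(p\,|\,p')+\log\langle p',\mathrm e^v\rangle$ and obtain

$$|m_{k,i}(x)-m_{k+1,i}(x)|\le\sigma\operatorname{KL}(p^k_x\,|\,p^{k+1}_x)+w_{k+1,i}(x).$$

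Jensen's inequality and (3.2) also give $\sum_yp^N_x(y)|y_i-m_{N,i}(x)|\le\sigma\log2+w_{N,i}(x)$. Moreover $|m_0(x)-x|\lesssim\sigma$, because $p^0_x$ is at most $\mathrm e^\Lambda$ times the normalized row of $K$. Adding these bounds and using (3.1) and $a\le\Lambda/n$, we find

$$\sum_{x,y}a_x\,p^N_x(y)\,|y-x|\lesssim\sigma(N+1).$$

The matrix $a_xp^N_x(y)$ couples $a$ with a histogram $b'$ such that $\|b'-b^N\|_1\le\|a-a^N\|_1$. The claim follows from $W_1(a,b)\le W_1(a,b')+\sqrt d\,\|b'-b\|_1$. ∎

## 4 Proof of Theorem 2.3

Throughout, $\varepsilon_0$ and $c_0$ are small enough, and in particular $\hbar\le\frac12$. All constants are uniform in the parameter $t\in[0,1]$ introduced below.

### 4.1 The reduced equation

Put $\varphi=(|x|^2+f)/2$. For $y\in\Omega$ and $x\in\Omega_h$ define

$$\pi_y(x)=\frac{\mathrm e^{(x\cdot y-\varphi(x))/\sigma^2}}{\sum_{x'\in\Omega_h}\mathrm e^{(x'\cdot y-\varphi(x'))/\sigma^2}},\qquad\mathcal F(\varphi)(x)=\sum_{y\in\Omega_h}\nu(y)\pi_y(x),$$

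and write $\pi_y\psi=\langle\pi_y,\psi\rangle$. With $\bar\nu=\sum_{\Omega_h}\nu$, the column-normalized plan is $\nu(y)\pi_y(x)/\bar\nu$. We therefore have to solve $\mathcal F(\varphi)=r^*$, where $r^*=\bar\nu a$. The operator $L_\varphi=-D\mathcal F(\varphi)$ is given by

$$L_\varphi\psi(x)=\frac1{\sigma^2}\sum_y\nu(y)\pi_y(x)\big(\psi(x)-\pi_y\psi\big)=\frac1{\sigma^2}\sum_{x'}\mathcal J(x,x')\big(\psi(x)-\psi(x')\big),\tag{4.1}$$

where $\mathcal J(x,x')=\sum_y\nu(y)\pi_y(x)\pi_y(x')$. It is symmetric and maps functions modulo constants bijectively onto functions with sum zero.

If $b^k=b$, the second block row of (2.2) reads $\delta g_y=-\pi_y\delta f$. Substituting this into the first shows that Algorithm 1 is the iteration

$$\varphi^{k+1}=\varphi^k+\tau_kL_{\varphi^k}^{-1}\big(\mathcal F(\varphi^k)-r^*\big).\tag{4.2}$$

Call a function on $\mathbb R^d$, or on the lattice $h(\mathbb Z+\frac12)^d$, *even* if it is invariant under the group $\Gamma$ generated by the reflections in the hyperplanes $x_i\in\mathbb Z$. Functions on $\Omega$ and $\Omega_h$ are extended evenly.

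We use the regularity theorem for periodic optimal transport, due to Cordero-Erausquin [11] and based on Caffarelli's estimates [6]; see [18] for its quantitative form. It states that the optimal potential between positive Hölder densities on a flat torus is unique up to a constant and of class $C^{2,\beta}$ for some $\beta>0$. The exponent and the norm are controlled by the Hölder exponent, the Hölder norms and the lower bounds of the densities.

We apply it on $(\mathbb R/2\mathbb Z)^d$ to the even extensions of $\mu_t=(1-t)\nu+t\mu$ and $\nu$. This reflection argument is used in [14]. We obtain $\beta\in(0,\frac12)$ and convex functions $\Phi_t$, uniformly bounded in $C^{2,\beta}(\Omega)$, with

$$\mathcal M(\Phi_t)=\mu_t,\qquad\text{where }\mathcal M(\Phi)=\nu(\nabla\Phi)\det D^2\Phi .$$

By uniqueness, $\Phi_t-|x|^2/2$ is even, and we may take $\Phi_0=|x|^2/2$. The equation implies $D^2\Phi_t\asymp I$. Our approximate solutions are

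$$\varphi_t=\Phi_t-\sigma^2\sum_i\log u\big(\sqrt{\partial_{ii}\Phi_t}\;d_i/\sigma\big).$$

In particular, $\varphi_0$ is the starting point (2.3).

### 4.2 Norms

The Hessians that occur vary by order one across a boundary layer of width $\sigma$, so ordinary Hölder norms cannot be uniform. Fix $\alpha\in(0,\beta)$ and put $\ell(x)=\sigma+\min_id_i(x)$. For $\rho\ge\sigma$ define

$$\omega(x,\rho)=\rho^\alpha+\Big(\frac{\sigma\rho}{(\rho+\ell(x))^2}\Big)^\alpha,\qquad\bar\omega(x,\rho)=\max_{\sigma\le\rho'\le\rho}\omega(x,\rho'),\qquad\theta(x)=\omega(x,\sigma).$$

Thus $\theta\asymp\sigma^\alpha+(\sigma/\ell)^{2\alpha}$. A *scale* is a number $2^j\sigma\le1$ with $j\in\mathbb N_0$. From the definition,

$$\omega(x',\rho')\le\Big(1+\frac{|x-x'|}\rho\Big)^{2\alpha}\max\Big\{\frac\rho{\rho'},\frac{\rho'}\rho\Big\}^\alpha\omega(x,\rho),\qquad\omega(x,\rho)\le\rho^\alpha+(\sigma/\rho)^\alpha.\tag{4.3}$$

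Summing geometric series on both sides of $\rho'=\ell(x)$ gives

$$\sum_{\text{scales }\rho'\le\rho}\omega(x,\rho')\lesssim\bar\omega(x,\rho)\lesssim\big(1+\rho/\ell(x)\big)^\alpha\omega(x,\rho).\tag{4.4}$$

Let $\kappa$ be a radial Schwartz function with $0\le\hat\kappa\le1$, $\hat\kappa=1$ for $|\xi|\le\frac12$, and $\hat\kappa=0$ for $|\xi|\ge1$. For $\rho\ge h$ and a grid function $\psi$, put

$$S_\rho\psi(x)=(h/\rho)^d\sum_{x'\in h(\mathbb Z+\frac12)^d}\kappa\Big(\frac{x-x'}\rho\Big)\psi(x'),\qquad x\in\mathbb R^d.$$

This function is smooth and even. By Poisson summation, $S_\rho$ multiplies the cosine mode $\prod_i\cos(\xi_ix_i)$, $\xi\in\pi\{0,\dots,1/h-1\}^d$, by $\hat\kappa(\rho\xi)$. At the largest scale, $S_\rho\psi$ is the mean of $\psi$.

We measure potentials (modulo constants) and residuals by

$$\|\psi\|_X=\max_{x,\ \text{scales }\rho}\frac{|\psi(x)-S_\rho\psi(x)|}{\rho^2\omega(x,\rho)},$$

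$$\|r\|_Y=\|r\|_\infty+\max_{x,x'}\frac{|r(x)-r(x')|}{\bar\omega(x,\sigma+|x-x'|)+\bar\omega(x',\sigma+|x-x'|)},$$

where $x,x'\in\Omega_h$. The space $Y$ is a normed algebra, and $\|r\|_Y\lesssim\min\{\|r\|_{C^\alpha},\|r/\theta\|_\infty\}$.

We also need local norms. For $x_0\in\Omega_h$ and a scale $\rho$, let

$$w(x)=(1+|x-x_0|/\rho)^{-d-2}\ \text{ on }\Omega,\qquad\|v\|_{x_0,\rho}=(h/\rho)^{d/2}\|wv\|_2 .$$

Since $2\alpha<1$, the function $(1+\rho/\ell)^{2\alpha}$ has bounded averages over cubes of side $\rho$. So (4.3) and (4.4) give $\|\bar\omega(\cdot,\rho)(1+|\cdot-x_0|/\rho)^\alpha\|_{x_0,\rho}\lesssim\omega(x_0,\rho)$. Comparing $r$ with its value at a point $x_1$ with $|x_1-x_0|\lesssim\rho\lesssim\ell(x_1)$, we obtain

$$\|\theta\|_{x_0,\rho}\lesssim\omega(x_0,\rho),\qquad\min_{c_*\in\mathbb R}\|r-c_*\|_{x_0,\rho}\lesssim\omega(x_0,\rho)\|r\|_Y.\tag{4.5}$$

Let $T_x\Psi$ denote the second-order Taylor polynomial of $\Psi$ at $x$.

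**Lemma 4.1.** *(i) Suppose that $\|\psi-S_\rho\psi\|_{x,\rho}\le\rho^2\omega(x,\rho)$ for all $x\in\Omega_h$ and all scales $\rho\ge\rho_1$. Then for these scales, all $x\in\mathbb R^d$ and $0\le k\le3$,*

$$|D^k(S_\rho-S_{2\rho})\psi(x)|\lesssim\rho^{2-k}\omega(x,\rho),\qquad|D^3S_\rho\psi(x)|\lesssim\omega(x,\rho)/\rho.\tag{4.6}$$

*(ii) If $\|\psi\|_X\le1$, then $\Psi=S_\sigma\psi$ satisfies $|D^2\Psi|\lesssim1$, $|\partial_i\Psi|\lesssim d_i$, $\|D^2\Psi\|_Y\lesssim1$ and*

$$|\psi(x')-T_x\Psi(x')|\lesssim\sigma^2\theta(x)\,\mathrm e^{|x'-x|/\sigma}\qquad\text{for }x,x'\in\Omega_h.\tag{4.7}$$

*Proof.* (i) We have $(S_\rho-S_{2\rho})\psi=S_{\rho/2}(S_\rho-S_{2\rho})\psi$. Differentiating the kernel of $S_{\rho/2}$ and applying Cauchy–Schwarz gives the first bound. Summing it over the larger scales gives the second.

(ii) By (4.3), part (i) applies with $\rho_1=\sigma$, up to a constant. Summation over all scales bounds $D^2\Psi$, and $\partial_i\Psi$ vanishes where $x_i\in\mathbb Z$. Given $x,x'$, take a scale $\rho\asymp\sigma+|x-x'|$. By (4.4), $|D^2\Psi-D^2S_\rho\psi|\lesssim\bar\omega(\cdot,\rho)$ at both points, and $D^2S_\rho\psi$ varies by $O(\omega(x,\rho))$ between them. This bounds $\|D^2\Psi\|_Y$. Finally, (4.7) follows from $|\psi-\Psi|\le\sigma^2\theta$, $|D^3\Psi|\lesssim\theta/\sigma$ and (4.3). ∎

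We call $\varphi$ *regular with smooth part* $\Phi\in C^2(\mathbb R^d)$ if $\Phi-|x|^2/2$ is even, $D^2\Phi\asymp I$, $\|D^2\Phi\|_Y\lesssim1$, and (4.7) holds for the pair $(\varphi,\Phi)$. By Lemma 2.1, $\varphi_t$ is regular with smooth part $\Phi_t$, even with $\beta$ in place of $\alpha$. By Lemma 4.1, there is a constant $\varrho_X>0$ such that $\varphi_t+\psi$ is regular with smooth part $\Phi_t+S_\sigma\psi$ whenever $\|\psi\|_X\le\varrho_X$.

Let $\varphi$ be regular. The derivative $\partial_i\Phi$ equals $x_i$ where $x_i\in\mathbb Z$, and it increases in $x_i$ at a rate comparable to one. So $\nabla\Phi$ is a bi-Lipschitz map of $\Omega$ onto itself, and $d_i(\nabla\Phi(x))\asymp d_i(x)$. Since $\varphi=\Phi+O(\sigma^2)$, uniform convexity gives

$$\hbar^d\mathrm e^{-C|\eta|^2}\lesssim\pi_y(x)\lesssim\hbar^d\mathrm e^{-c|\eta|^2},\qquad\eta=\frac{y-\nabla\Phi(x)}\sigma,\quad y\in\Omega.\tag{4.8}$$

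The kernel $\mathcal J(x,x')$ then obeys the same bounds with $(x-x')/\sigma$ in place of $\eta$. For the orthonormal cosine coefficients $\hat\psi$, it follows that

$$\langle\psi,L_\varphi\psi\rangle\asymp\sum_\xi\min\{|\xi|^2,\sigma^{-2}\}\,|\hat\psi(\xi)|^2.\tag{4.9}$$

Indeed, consider the forms $\sigma^{-2}\hbar^d\sum_{x\in\Omega_h}\sum_{z\in\hbar\mathbb Z^d}k(z)(\psi(x+\sigma z)-\psi(x))^2$. Up to constants, a Gaussian $k$ gives an upper bound for $\langle\psi,L_\varphi\psi\rangle$. The indicator of $[-1,1]^d$ gives a lower bound, because folding into $\Omega$ does not increase distances and has multiplicity at most $2^d$ on this range. Both forms are diagonal in the cosine basis, with symbol $2\sigma^{-2}\hbar^d\sum_zk(z)(1-\cos(\sigma\xi\cdot z))\asymp\min\{|\xi|^2,\sigma^{-2}\}$.

### 4.3 Consistency with the Monge–Ampère operator

A termwise estimate of $D^2\mathcal F$ loses a factor $\sigma^{-2}$ even on smooth directions. The next lemma shows that the large terms cancel. For $k=0$ and away from the boundary, it is a discrete Laplace expansion of the kind used in [4].

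**Lemma 4.2.** *Let $\varphi$ be regular with smooth part $\Phi$, let $x\in\Omega_h$ and $0\le\vartheta\le1$. Let $\psi$ be a grid function and $q$ a quadratic polynomial with*

$$|D^2q|\le1,\qquad|\partial_iq(x)|\le\sigma+d_i(x),\qquad|\psi(x')-q(x')|\le\sigma^2\vartheta\,\mathrm e^{|x'-x|/\sigma}\quad(x'\in\Omega_h).$$

*Then for $k=0,1,2$,*

$$\Big|\partial_s^k\big[\mathcal F(\varphi+s\psi)(x)-\mathcal M(\Phi+sq)(x)\big]_{s=0}\Big|\lesssim\theta(x)+\vartheta.$$

*Proof.* We write $\theta=\theta(x)$.

*Step 1: rescaling.* Put $y_0=\nabla\Phi(x)$, $H=D^2\Phi(x)$, $p=\nabla q(x)$ and $E=D^2q$. For $x+\sigma z\in\Omega_h$ let

$$\tilde\varphi(z)=\frac{\varphi(x+\sigma z)-\varphi(x)-\sigma y_0\cdot z}{\sigma^2},\qquad\tilde\psi(z)=\frac{\psi(x+\sigma z)-\psi(x)-\sigma p\cdot z}{\sigma^2},$$

and define

$$Z_s(\eta)=\hbar^d\sum_z\mathrm e^{z\cdot\eta-\tilde\varphi(z)-s\tilde\psi(z)},\qquad G_j=\partial_s^j(1/Z_s)\big|_{s=0}.$$

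For the potential $\varphi+s\psi$ and $y=y_0+\sigma\eta$, we have $\pi_y(x)=\hbar^d/Z_s(\eta-sp/\sigma)$. Thus the linear part of $\psi$ acts as a translation of $y$. Write $\partial=\sigma^{-1}p\cdot\nabla_\eta$, and let $\Sigma[\cdot]$ be $\hbar^d$ times the sum over all $\eta$ with $y_0+\sigma\eta\in\Omega_h$. Then

$$\partial_s^k\mathcal F(\varphi+s\psi)(x)\big|_{s=0}=\sum_{j=0}^k\binom kj\,\Sigma\big[\nu(y_0+\sigma\eta)\,(-\partial)^jG_{k-j}\big].\tag{4.10}$$

Let $\eta$ lie in the box $(\Omega-y_0)/\sigma$. By (4.8), $1/Z_0(\eta)\lesssim\mathrm e^{-c|\eta|^2}$, and under $\pi_y$ the variable $z$ has Gaussian tails around a point $z_y$ with $|z_y|\lesssim|\eta|$. For $\zeta\in\mathbb C^d$,

$$Z_0(\eta+\zeta)=Z_0(\eta)\,\mathrm e^{z_y\cdot\zeta}\,\pi_y\big[\mathrm e^{(z-z_y)\cdot\zeta}\big].$$

The last factor is within $\frac12$ of one if $|\zeta|$ is below a small constant. Also $|\tilde\psi|\lesssim\mathrm e^{|z|}$. Hence $G_0,G_1,G_2$ are holomorphic and $O(\mathrm e^{-c|\eta|^2})$ in a complex neighborhood of fixed width of the box. This property is preserved, with other constants, by differentiation and by multiplication with polynomials of bounded degree and coefficients.

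*Step 2: summation by parts.* Every function $G$ with this property satisfies

$$|\Sigma[\partial_{\eta_i}G]|\lesssim\mathrm e^{-c\,d_i(x)^2/\sigma^2}+\mathrm e^{-c/\hbar}.\tag{4.11}$$

To prove this, apply the Euler–Maclaurin formula in the variable $\eta_i$. By Cauchy's estimates, the $l$-th derivative of $\partial_{\eta_i}G$ is $O(l!\,c_1^{-l}\mathrm e^{-c|\eta|^2})$, and we truncate the formula at an even order $m\approx c_1/\hbar$. The integral reduces to endpoint values of $G$, and the remaining endpoint terms are dominated by a geometric series. At the endpoints, $|\eta_i|\ge c\,d_i(x)/\sigma-1$. The remainder carries the factor $(\hbar m/(2\pi c_1))^m\lesssim\mathrm e^{-c/\hbar}$. Summing over the other variables gives (4.11).

We have $|p_i|/\sigma\le1+d_i(x)/\sigma$, and $\mathrm e^{-c/\hbar}\le\sigma^3$ by (R). So the right-hand side of (4.11) is $O(\theta)$ even after multiplication by $(1+|p_i|/\sigma)^2$. For a mixed second derivative we apply (4.11) with the index for which $|p_i|$ is larger. This yields

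$$|\Sigma[\partial G]|+|\Sigma[\partial^2G]|\lesssim\theta .$$

In (4.10), replace $\nu(y_0+\sigma\eta)$ by its Taylor polynomial $\tilde\nu(\eta)$ of degree two. As $\nu\in C^3$, the error is $O(\sigma^3\sigma^{-2})$. The polynomials $\partial^j\tilde\nu$ have bounded coefficients and equal $(p\cdot\nabla)^j\nu(y_0)+O(\sigma(1+|\eta|^2))$. Now use

$$\tilde\nu\,\partial G=\partial(\tilde\nu G)-(\partial\tilde\nu)G,\qquad\tilde\nu\,\partial^2G=\partial^2(\tilde\nu G)-2\partial\big((\partial\tilde\nu)G\big)+(\partial^2\tilde\nu)G.$$

It follows that (4.10) equals

$$\sum_{j=0}^k\binom kj(p\cdot\nabla)^j\nu(y_0)\,\Sigma[G_{k-j}]+O(\theta).\tag{4.12}$$

*Step 3: the Gaussian model.* Define $\bar Z_s(\eta)=\int_{\mathbb R^d}\mathrm e^{z\cdot\eta-z^\top(H+sE)z/2}dz$ and $\bar G_j=\partial_s^j(1/\bar Z_s)|_{s=0}$. Gaussian integration gives $\int d\eta/\bar Z_s(\eta)=\det(H+sE)$. Put $\theta'=\theta+\vartheta$. By assumption,

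$$|\tilde\varphi-\tfrac12z^\top Hz|+|\tilde\psi-\tfrac12z^\top Ez|\lesssim\theta'\mathrm e^{|z|}.$$

The points of $\hbar\mathbb Z^d$ that are missing from the sum $Z_s$ have $|z|\ge\min_id_i(x)/\sigma$, so $1\lesssim\theta\mathrm e^{|z|}$ there. We use $|\mathrm e^{A}-\mathrm e^{B}|\le|A-B|(\mathrm e^{A}+\mathrm e^{B})$, the Gaussian tails of $z$, and Poisson summation for the Gaussian lattice sums. For $j\le2$ this gives

$$\big|\partial_s^j(Z_s-\bar Z_s)|_{s=0}\big|\le C\theta'\mathrm e^{C|\eta|}(Z_0+\bar Z_0).$$

If $C\theta'\mathrm e^{C|\eta|}\le\frac14$, then $Z_0\asymp\bar Z_0$, and the quotient rule gives $|G_j-\bar G_j|\lesssim\theta'\mathrm e^{-c|\eta|^2}$. Otherwise the same bound follows from the separate Gaussian bounds on $G_j$ and $\bar G_j$. Truncation and Poisson summation once more give $\Sigma[\bar G_j]=\int\bar G_j+O(\theta)$. Hence

$$\Sigma[G_j]=\partial_s^j\det(H+sE)\big|_{s=0}+O(\theta').$$

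Up to $O(\theta')$, the expression (4.12) is therefore the Leibniz expansion of the $k$-th derivative of $\nu(y_0+sp)\det(H+sE)$. ∎

By homogeneity, the case $k=1$ has the following form. If the two bounds on $q$ hold with an additional factor $Q$, and $\vartheta\ge0$ is arbitrary, then the error is $O(Q\theta(x)+\vartheta)$.

**Corollary 4.3.** *If $\varphi$ is regular, then $\|D^2\mathcal F(\varphi)[\psi,\psi]\|_Y\lesssim\|\psi\|_X^2$.*

*Proof.* Let $\|\psi\|_X$ be a small constant and $\Psi=S_\sigma\psi$. Lemmas 4.1(ii) and 4.2, with $q=T_x\Psi$, give $D^2\mathcal F(\varphi)[\psi,\psi]=D^2\mathcal M(\Phi)[\Psi,\Psi]+O(\theta)$. The main term is a polynomial in $D^2\Phi$, $\nabla\Psi$, $D^2\Psi$ and the Lipschitz functions $(D^j\nu)(\nabla\Phi)$, $j\le2$. All of these are bounded in the algebra $Y$. ∎

**Lemma 4.4.** *As $\varepsilon\to0$, we have $\|\mathcal F(\varphi_t)-\mu_t\|_Y\to0$, uniformly in $t$ and in $h$ subject to (R).*

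*Proof.* It suffices to show that $|\mathcal F(\varphi_t)-\mu_t|/\theta\to0$ uniformly. Lemma 4.2, with $\beta$ in place of $\alpha$, bounds this ratio by $C\sigma^{\beta-\alpha}+C(\sigma/\ell)^{2(\beta-\alpha)}$. It remains to prove that $\mathcal F(\varphi_t)(x)-\mu_t(x)\to0$ along sequences $(\varepsilon,h,t,x)$ on which $\ell(x)/\sigma$ is bounded. Note that $\hbar\to0$ by (R).

We use the notation of the proof of Lemma 4.2. After passing to a subsequence, $y_0$ and $H$ converge and $d_i(x)/\sigma\to s_i\in[0,\infty]$. Let $I=\{i:s_i<\infty\}$. By symmetry we may assume that the nearby face is $x_i=0$ for $i\in I$. By evenness and the uniform continuity of $D^2\Phi_t$, row $i\in I$ of the limit of $H$ has only a diagonal entry $\lambda_i$. In the limit, the variables range over $z_i\ge-s_i$ and $\eta_i\ge-\lambda_is_i$ for $i\in I$, and locally uniformly

$$\mathrm e^{-\tilde\varphi(z)}\to\mathrm e^{-z^\top Hz/2}\prod_{i\in I}\frac{u(\sqrt{\lambda_i}(s_i+z_i))}{u(\sqrt{\lambda_i}s_i)}.$$

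By the Gaussian bounds and dominated convergence, the sums $Z_0$ and $\Sigma[1/Z_0]$ converge to the corresponding integrals, which factorize. The coordinates outside $I$ contribute the determinant of their block of $H$. For $i\in I$, substitute $s=\sqrt{\lambda_i}s_i$ and $s'=s+\eta_i/\sqrt{\lambda_i}$. By Lemma 2.1, this coordinate contributes

$$\lambda_i\,u(s)\,(2\pi)^{-1/2}\int_0^\infty\frac{\mathrm e^{-(s-s')^2/2}}{\mathcal Ku(s')}\,ds'=\lambda_i\,u(s)\,\mathcal Ku(s)=\lambda_i.$$

So $\mathcal F(\varphi_t)(x)$ and $\mu_t(x)=\nu(y_0)\det H$ have the same limit. ∎

### 4.4 Uniform invertibility

We freeze coefficients on scales much larger than $\sigma$ and treat the remaining scales by an energy estimate. This division is familiar from homogenization [2].

**Proposition 4.5.** *For $L=L_{\varphi_t}$ we have $\|\psi\|_X\lesssim\|L\psi\|_Y$.*

*Proof.* Let $\psi$ have mean zero, and let $r=L\psi$ with $\|r\|_Y=1$. Write

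$$\bar L\Psi=-D\mathcal M(\Phi_t)\Psi=-A:D^2\Psi-B\cdot\nabla\Psi.$$

The matrix field $A=\mu_t(D^2\Phi_t)^{-1}$ is uniformly elliptic and $\alpha$-Hölder on $\mathbb R^d$, and it transforms under $\Gamma$ like the Hessian of an even function. The field $B$ is bounded in $C^\alpha(\Omega)$.

Let $\lambda$ be a small and $M\ge1/\lambda$ a large power of two, to be fixed below, and assume $\sigma\le M^{-2}$. Until they are fixed, dependence on them is shown by subscripts. Let $\mathcal N$ be the least number such that

$$\|\psi-S_\rho\psi\|_{x,\rho}\le\mathcal N\rho^2\omega(x,\rho)\qquad\text{for all }x\in\Omega_h\text{ and all scales }\rho\ge M\sigma.$$

*Step 1: coarse scales.* By (4.9), $h^{d/2}\|\psi\|_2\lesssim1$. So the scales $\rho>1/M$ contribute at most $C_M$ to $\mathcal N$, and they satisfy $\|S_\rho\psi\|_{C^2}\le C_M$.

Now fix a scale $\rho\in[M\sigma,1/M]$ and a point $x_0\in\Omega_h$. Abbreviate $\|\cdot\|=\|\cdot\|_{x_0,\rho}$ and $\omega_0=\omega(x_0,\rho)\le2M^{-\alpha}$. Put

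$$\Psi=S_{2\rho}\psi,\qquad v=\psi-\Psi,\qquad Q=1+\|\Psi\|_{C^2}.$$

Then $\psi-S_\rho\psi=v-S_\rho v$. The definition of $\mathcal N$, together with (4.3) and (4.6), gives

$$\|v\|\lesssim\mathcal N\rho^2\omega_0,\qquad Q\le C_M+CM^{-\alpha}\mathcal N.\tag{4.13}$$

Lemma 4.2 and (4.6) give, for $x\in\Omega_h$,

$$\begin{aligned}|L\Psi(x)-\bar L\Psi(x)|&\lesssim Q\theta(x)+M^{-1}\mathcal N\omega(x,\rho),\\ |\bar L\Psi(x)-\bar L\Psi(x_0)|&\lesssim(Q+\mathcal N)\,\omega_0\,(1+|x-x_0|/\rho)^2.\end{aligned}\tag{4.14}$$

By (4.5), there is thus a constant $c_*$ with $\|Lv-c_*\|\lesssim(Q+\mathcal N)\omega_0$.

*Step 2: test functions.* Write $(v_1,v_2)=(h/\rho)^d\langle v_1,v_2\rangle$. For a Schwartz function $\chi$ let

$$\chi^\sharp(x)=\sum_{\iota\in\Gamma}\chi\big((\iota x-x_0)/\rho\big).$$

This function is even, and $(v,\kappa^\sharp)=S_\rho v(x_0)$. For $x\in\Omega$ we have $|\iota x-x_0|\ge|x-x_0|$. Hence $|D^k\chi^\sharp|\le C_\chi\rho^{-k}w^2$ on $\Omega$ for $k\le3$, and by evenness $|\partial_i\chi^\sharp|\le C_\chi\rho^{-2}d_iw^2$. Here $C_\chi$ depends on finitely many Schwartz seminorms of $\chi$. Lemma 4.2 and the properties of $A$ and $B$ yield

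$$\big|\rho^2L\chi^\sharp+(A(x_0):D^2\chi)^\sharp\big|\le C_\chi\,w^2\,(\theta+\sigma/\rho+\rho^\alpha).$$

By the symmetry of $L$, Cauchy–Schwarz and (4.5),

$$\big|\rho^2(Lv,\chi^\sharp)+\big(v,(A(x_0):D^2\chi)^\sharp\big)\big|\le C_\chi M^{-\alpha}\|v\|.\tag{4.15}$$

For $\chi=\kappa$ we have $(1,\kappa^\sharp)=1$, so $|c_*|\lesssim\rho^{-2}\|v\|+\|Lv-c_*\|$. Therefore

$$\|Lv\|\lesssim(Q+\mathcal N)\,\omega_0.\tag{4.16}$$

*Step 3: high frequencies.* The even extension of $w$ satisfies

$$|w(x)-w(x')|\lesssim\frac{|x-x'|}\rho\Big(1+\frac{|x-x'|}\rho\Big)^{d+1}\min\{w(x),w(x')\}.$$

With the Gaussian bound on $\mathcal J$, this gives

$$\begin{aligned}\langle wv,L(wv)\rangle&=\langle Lv,w^2v\rangle+\frac1{2\sigma^2}\sum_{x,x'}\mathcal J(x,x')\,v(x)v(x')\,(w(x)-w(x'))^2\\ &\le\|wLv\|_2\|wv\|_2+C\rho^{-2}\|wv\|_2^2.\end{aligned}$$

By Young's inequality, it also gives $\|S_{\lambda\rho}(wv)-wS_{\lambda\rho}v\|_2\lesssim\lambda\|wv\|_2$. Since $\lambda\rho\ge\sigma$, (4.9) implies $\|wv-S_{\lambda\rho}(wv)\|_2^2\lesssim(\lambda\rho)^2\langle wv,L(wv)\rangle$. Combining these estimates with (4.13) and (4.16), we get

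$$\|v-S_{\lambda\rho}v\|\le C\lambda\,(Q+\mathcal N)\,\rho^2\omega_0.\tag{4.17}$$

*Step 4: intermediate frequencies.* Define $\chi$ by

$$\hat\chi(\xi)=\frac{\hat\kappa(\lambda\xi)-\hat\kappa(\xi)}{\xi^\top A(x_0)\xi}.$$

Its spectrum lies in $\frac12\le|\xi|\le1/\lambda$, and $C_\chi\le C_\lambda$. The second term in (4.15) equals $-(S_{\lambda\rho}-S_\rho)v(x_0)$.

We estimate $(Lv,\chi^\sharp)=(r,\chi^\sharp)-(L\Psi,\chi^\sharp)$. Since $(1,\chi^\sharp)=0$, we have $|(r,\chi^\sharp)|\le C_\lambda\omega_0$ by (4.5), and $|(B\cdot\nabla\Psi,\chi^\sharp)|\le C_\lambda Q\rho^\alpha$. The function $A:D^2\Psi$ is even, so

$$(A:D^2\Psi,\chi^\sharp)=(h/\rho)^d\sum_{x\in h(\mathbb Z+\frac12)^d}A(x):D^2\Psi(x)\;\chi\big((x-x_0)/\rho\big).$$

Replacing $A(x)$ by $A(x_0)$ changes this by at most $C_\lambda Q\rho^\alpha$. The resulting sum vanishes by Poisson summation, because the frequencies of $\Psi$ are at most $1/(2\rho)$ and $h\le\lambda\rho/2$. With (4.13)–(4.15) we conclude that

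$$|(S_{\lambda\rho}-S_\rho)v(x_0)|\le C_\lambda\,(Q+M^{-\alpha}\mathcal N)\,\rho^2\omega_0 .$$

This holds at every $x_0$, so by (4.3) the same bound holds for the local norm. Adding (4.17) and using Step 1 gives

$$\mathcal N\le C_{\lambda,M}+(C\lambda+C_\lambda M^{-\alpha})\,\mathcal N .$$

We fix first $\lambda$ and then $M$ so that the bracket is at most $\frac12$. Then $\mathcal N\lesssim1$ and $Q\lesssim1$.

*Step 5: pointwise bounds.* Take $\rho=M\sigma$, so that $\omega_0\asymp\theta(x_0)$. By (4.14) and the definition of $Y$,

$$|Lv(x)-Lv(x_0)|\lesssim\theta(x_0)(1+|x-x_0|/\sigma)^2.$$

So (4.16) implies $|Lv(x_0)|\lesssim\theta(x_0)$. By (4.1),

$$\mathcal F(\varphi_t)(x_0)\,v(x_0)=\sigma^2Lv(x_0)+\sum_x\mathcal J(x_0,x)v(x).$$

Here $\mathcal F(\varphi_t)\asymp1$ by (4.8), and the sum is $O(\|v\|)$. Hence $|v|\lesssim\sigma^2\theta$ everywhere. For scales $\rho'\le M\sigma$ we have $\psi-S_{\rho'}\psi=v-S_{\rho'}v$. For larger scales, $\psi-S_{\rho'}\psi$ is $v$ plus a telescoping sum controlled by (4.6). In both cases it is $O(\rho'^2\omega(\cdot,\rho'))$, so $\|\psi\|_X\lesssim1$. ∎

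### 4.5 The Newton iteration

Decrease $\varrho_X$ if necessary. By Corollary 4.3, polarization and Proposition 4.5, both $D^2\mathcal F(\varphi)$ and $L_\varphi^{-1}$ are uniformly bounded between $X$ and $Y$ on the balls $\|\varphi-\varphi_t\|_X\le\varrho_X$.

Put $r_t=(1-t)\mathcal F(\varphi_0)+tr^*$. We have $r^*=(1+o(1))\mu$ with a scalar factor, so Lemma 4.4 shows that $\|r_t-\mathcal F(\varphi_t)\|_Y\to0$ uniformly as $\varepsilon\to0$. The quantitative inverse function theorem now gives a constant $\varrho_Y\in(0,1]$ with the following property. If $r$ has sum $\bar\nu$ and $\|r-r_t\|_Y\le\varrho_Y$, then $\mathcal F(\varphi)=r$ has a solution with $\|\varphi-\varphi_t\|_X\le\varrho_X/2$, and this solution is a uniformly Lipschitz function of $r$. By uniqueness of the scaling, it is the only solution up to constants.

Call $\varphi$ *good* if $\|\mathcal F(\varphi)-r_t\|_Y\le\varrho_Y$ for some $t$. Let $R^k=\mathcal F(\varphi^k)-r^*$, so that $\|R^0\|_Y\lesssim1$. If $\varphi^k$ is good and $\tau_k\|R^k\|_Y$ is below a small constant, then the step (4.2) stays in the corresponding ball of radius $\varrho_X$. Taylor's formula gives

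$$\|R^{k+1}-(1-\tau_k)R^k\|_Y\le C\tau_k^2\|R^k\|_Y^2.\tag{4.18}$$

For $k\le N$ write $R^k=(1-\tau)^k(R^0+E^k)$. If $\|E^k\|_Y\le\varrho_Y$, then $\varphi^k$ is good with $1-t=(1-\tau)^k$, and (4.18) yields $\|E^{k+1}-E^k\|_Y\lesssim\tau^2(1-\tau)^k$. For small $\tau_0$, induction therefore gives $\|E^k\|_Y\le C\tau\le\varrho_Y$ for all $k\le N$. In particular, $\|R^N\|_Y\lesssim\mathrm e^{-\tau N}$.

Let $C_1$ be a sufficiently large constant. If $\tau N$ exceeds a suitable constant, then $C_1\|R^N\|_Y\le\frac12$. Induction on (4.18) with $\tau_k=1$ shows that the later iterates are good with $t=1$ and that $C_1\|R^{N+j}\|_Y\le2^{-2^j}$. Finally, $a^k/a-1=R^k/r^*$ with $r^*\asymp1$, and $\operatorname{osc}(f^k-f^*)\lesssim\|f^k-f^*\|_X\lesssim\|R^k\|_Y$ for $k\ge N$. This proves Theorem 2.3. ∎

## 5 Proof of Theorem 2.4

We may assume $\alpha<\beta$ and use Section 4 with this exponent. Let $\varphi^*_t$ solve $\mathcal F(\varphi^*_t)=r_t$, let $\Phi^*_t$ be its smooth part, and let $P_t$ be the column-normalized plan. Then $P_0=P^0$ and $P_1=P^*$, and the targets of step $k$ are the marginals of $P_{t_{k+1}}$. For functions on $\Omega_h\times\Omega_h$ and on $\Omega_h$, respectively, define

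$$|\gamma|_t=\max_{x,y}\frac{|\gamma(x,y)|}{1+|\eta|},\quad\eta=\frac{y-\nabla\Phi^*_t(x)}\sigma,\qquad\qquad[\psi]=\max_{x,x'}\frac{|\psi(x)-\psi(x')|}{\sigma+|x-x'|}.$$

We split $\psi$ into $S_\rho\psi$, the differences $(S_{\rho'}-S_{2\rho'})\psi$ with $\rho'<\rho$, and $\psi-S_\sigma\psi$. By (4.6), for every scale $\rho$,

$$[\psi]\lesssim\rho^{-1}\|\psi\|_\infty+\rho\|\psi\|_X,\qquad[\psi]\lesssim\|\psi\|_X.\tag{5.1}$$

Let $\Pi_t$ be the orthogonal projection in $L^2(P_t)$ onto the functions of the form $\gamma_1(x)+\gamma_2(y)$. The next proof bounds gradients of Markov kernels by entropy, an idea that we take from [3].

**Lemma 5.1.** *If $|V|\le\mathrm e^{2|\eta|}$, then $|\Pi_tV|_t\lesssim\sigma^{-2\alpha}$.*

*Proof.* Let $\pi_y$ and $L$ belong to $\varphi^*_t$, and write $V_y=V(\cdot,y)$ and $\mathsf l=\log(1/\sigma)$. The normal equations give

$$\Pi_tV=\pi_yV_y+\sigma^{-2}\big(\psi(x)-\pi_y\psi\big),\qquad L\psi=s:=\sum_y\nu(y)\,\pi_y\cdot(V_y-\pi_yV_y).$$

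By (4.8), $\pi_yV_y$ and $s$ are bounded, and $|\psi(x)-\pi_y\psi|\lesssim[\psi]\,\sigma(1+|\eta|)$. It therefore suffices to prove $[\psi]\lesssim\sigma^{1-\alpha}\mathsf l^{3/2}$.

For a positive histogram $m$,

$$\langle m,s\rangle=\frac12\sum_{y,x,x'}\nu(y)\pi_y(x)\pi_y(x')\big(m(x)-m(x')\big)\big(V_y(x)-V_y(x')\big).$$

We apply Cauchy–Schwarz, (4.8) and the inequality $(A-B)^2\le(A+B)(A-B)(\log A-\log B)$. This gives $|\langle m,s\rangle|\lesssim\sigma\langle Lm,\log m\rangle^{1/2}$.

For a scale $\rho$, the matrix $(I+\rho^2L)^{-1}$ is symmetric, stochastic and entrywise positive. Take $m=(I+\rho^2L)^{-1}\pi_y$. Then $m\lesssim\hbar^d$, and

$$\rho^2\langle Lm,\log m\rangle=\langle\pi_y-m,\log m\rangle\le\log(C\hbar^d)+\log n\lesssim\mathsf l.$$

Let $v_\rho$ solve $\rho^{-2}v_\rho+Lv_\rho=s$. Then $|\pi_yv_\rho|=\rho^2|\langle m,s\rangle|\lesssim\sigma\rho\,\mathsf l^{1/2}$. By (4.1),

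$$\|v_\rho\|_\infty\le C\sigma^2\|s\|_\infty+\max_y|\pi_yv_\rho|\lesssim\sigma\rho\,\mathsf l^{1/2}.$$

For consecutive scales it follows that $\|L(v_\rho-v_{2\rho})\|_\infty\lesssim\sigma\rho^{-1}\mathsf l^{1/2}$. Since $\|\cdot\|_Y\lesssim\sigma^{-\alpha}\|\cdot\|_\infty$, the bound on $L^{-1}$ and (5.1) give $[v_\rho-v_{2\rho}]\lesssim\sigma^{1-\alpha}\mathsf l^{1/2}$. The same bound holds for $[v_\sigma]\le2\|v_\sigma\|_\infty/\sigma$. It also holds for $[\psi-v_\rho]$ at the largest scale, because $L(\psi-v_\rho)=\rho^{-2}v_\rho$. Summing over the $O(\mathsf l)$ scales completes the proof. ∎

Consider a plain step of size one from $P=P_t\mathrm e^\gamma$ to $P_t\mathrm e^{\gamma^+}$, with the marginals of $P_t$ as targets. The system (2.2) says that $P\cdot(1+\gamma^+-\gamma)$ has these marginals. Since $\Pi_t\gamma^+=\gamma^+$, this means

$$\gamma^+=\Pi_t\big[(1-\mathrm e^\gamma)\gamma^++1-\mathrm e^\gamma(1-\gamma)\big].$$

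If $|\gamma|_t\le1$, the bracket is at most $C|\gamma|_t(|\gamma^+|_t+|\gamma|_t)\,\mathrm e^{2|\eta|}$ in absolute value. Lemma 5.1 gives

$$|\gamma^+|_t\le C\sigma^{-2\alpha}|\gamma|_t^2\qquad\text{whenever }|\gamma|_t\le c\,\sigma^{2\alpha}.\tag{5.2}$$

It remains to move the target. Let $|t-t'|\le\sigma$ and $\psi=\varphi^*_{t'}-\varphi^*_t$. By Section 4.5 and (5.1), $[\psi]\lesssim\|\psi\|_X\lesssim|t-t'|$. The function $\Phi^*_{t'}-\Phi^*_t$ has bounded Hessian and equals $\psi+O(\sigma^2)$ on the grid, up to a constant. Its gradient is therefore $O(\sigma)$, and the norms $|\cdot|_t$ and $|\cdot|_{t'}$ are uniformly equivalent. Moreover,

$$\log(P_{t'}/P_t)=-\sigma^{-2}\psi(x)-\log\pi_y\big[\mathrm e^{-\psi/\sigma^2}\big],$$

so (4.8) gives $|\log(P_{t'}/P_t)|_t\lesssim|t-t'|/\sigma$.

Put $e_k=\sigma^{-2\alpha}|\log(P^k/P_{t_k})|_{t_k}$, so that $e_0=0$. By (5.2),

$$e_{k+1}\le C\big(e_k+\sigma^{-1-2\alpha}(t_{k+1}-t_k)\big)^2$$

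as long as the bracket is below a small constant. If $N\ge C\sigma^{-1-2\alpha}$ with $C$ large, then $e_k$ stays below any prescribed small constant for $k\le N$. Afterwards $e_{k+1}\le Ce_k^2$. For $k\ge N$ we have $\|P^k-P^*\|_1\lesssim e_k$ by (4.8). Since $\sigma^{-1-2\alpha}\asymp\varepsilon^{-1/2-\alpha}$, the theorem follows. ∎

## 6 Conclusion

For the quadratic cost on a grid in the cube, the Sinkhorn–Newton method needs at least of order $\varepsilon^{-1/2}$ steps to move mass over a fixed distance, and under (A) and (R) continuation attains this exponent. Under the same assumptions, one column normalization per step gives a step count that depends on neither the regularization strength nor the mesh size.

The upper bounds assume exact solution of the Newton systems, and their constants are not explicit. The cancellation in Lemma 4.2 uses the flat faces of the cube, the uniform grid and the smoothness of the target density. We do not know whether a comparably simple iteration has a bounded step count on curved domains, on unstructured point clouds, or for densities that vanish.
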